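\documentclass[10pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sandwich Theorem for Discrete Determinantal Point Processes}
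\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Barthelm\'e, Tremblay and Amblard showed that a projection Determinantal Point Process (DPP) of size $m$ can be found inside $\O(m\log m)$ i.i.d.\ leverage score samples, and asked when a DPP should be preferred to i.i.d.\ sampling. We construct a coupling that compares the two schemes from both sides, for every symmetric kernel. When $R\gg\log m$, the union of $R$ independent realisations contains an i.i.d.\ sample of size $(1-o(1))Rm$ and is contained in one of size $(1+o(1))Rm$, with high probability. For every $R$, the worst case for the expected number of unmatched points is exactly stratified sampling. A \emph{single} realisation is sandwiched in the same way if the normalised kernel entries are $o(1/\log m)$ off the diagonal and the leverage scores are $o(1/m)$; the scale $1/\log m$ is optimal. Finally, a DPP can be coupled with an i.i.d.\ sample up to $o(m)$ points if and only if an explicit fourth moment of its kernel tends to zero. The coupling is a sampler that recycles its rejected proposals.
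\end{abstract}

\maketitle

Determinantal Point Processes are used as a more diverse substitute for i.i.d.\ sampling, so it is important to know how different the two really are. Barthelm\'e, Tremblay and Amblard~\cite{BTA} obtained a first general comparison from their accept-reject sampler. A projection DPP of size $m$ is a thinning of $\O(m\log m)$ i.i.d.\ points, and the logarithm is needed for stratified sampling. They close their paper by asking in which situations the DPP is worth its extra cost.

Their comparison goes in one direction only. It also loses the same factor $\log m$ for every kernel and for every new realisation. Here we give a comparison in both directions that loses only a factor $1+o(1)$. Let $\U_R$ be the union, with multiplicities, of $R$ independent realisations of a DPP of average size $m$. Let $\Y_\lambda$ be an i.i.d.\ leverage score sample of average size $\lambda m$. We study the \emph{sandwich}
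\begin{equation}\label{eq:sandwich}
\Y_{(1-\varepsilon)R}\ \subseteq\ \U_R\ \subseteq\ \Y_{(1+\varepsilon)R}.
\end{equation}
When it holds, each scheme can simulate the other with almost the same number of points, whatever the task. One coupling gives three results.
\begin{enumerate}
\item \emph{(Any kernel, several realisations.)} Eq.~\eqref{eq:sandwich} fails with probability at most $(2m/\varepsilon)e^{-\varepsilon^2R/4}$. Thus, for $R\gg\log m$, almost all the points of an i.i.d.\ sample can be sorted into independent DPP realisations. The bound comes from an exact extremal statement: no DPP leaves more points unmatched, on average, than stratified sampling does.
\item \emph{(Incoherent kernels, one realisation.)} If $|K_{xy}|/\sqrt{K_{xx}K_{yy}}=o(1/\log m)$ for $x\neq y$ and $K_{xx}=o(1/m)$, uniformly, then Eq.~\eqref{eq:sandwich} holds with $R=1$ and $\varepsilon\to0$. This becomes false if $o(1/\log m)$ is replaced by $\O(1/\log m)$.
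\item \emph{(A necessary and sufficient condition.)} For every DPP $\X$,
\begin{equation}\label{eq:iff}
\frac{\kappa}{4}\ \leq\ \min_{\text{couplings}}\frac{\E|\X\,\triangle\,\Y_1|}{m}\ \leq\ \kappa^{1/4},
\qquad\text{where}\quad \kappa=\frac1m\sum_{x,y}\frac{K_{xy}^4}{K_{xx}K_{yy}}.
\end{equation}
Pair correlations alone therefore decide whether a DPP differs from i.i.d.\ sampling in a positive fraction of its points.
\end{enumerate}

\emph{Organisation of the paper.} Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:sampling} builds the coupling and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:optimality} gives the lower bounds. Section~\ref{sec:discussion} returns to the question of~\cite{BTA}.

\section{Background and notation}\label{sec:background}

\subsection{Discrete DPPs}

The ground set is $\Omega=\{1,\dots,n\}$. See~\cite{KT} for general background.

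\begin{definition}[DPP]
Let $\bK$ be real symmetric with $\mathbf 0\preceq\bK\preceq\bI$. We write $\X\sim DPP(\bK)$ if $\Prob(S\subseteq\X)=\det\bK_S$ for every $S\subseteq\Omega$. If $\bK^2=\bK$, we speak of a projection DPP.
\end{definition}

The leverage scores are $p_x=K_{xx}$, and we discard items with $p_x=0$. We set $m=\sum_xp_x=\E|\X|$ and $p_*=\max_xp_x$. The unit vectors $\bu_x=\bK^{1/2}\be_x/\sqrt{p_x}$ satisfy
\begin{equation}\label{eq:frame}
K_{xy}=\sqrt{p_xp_y}\,\ip{\bu_x}{\bu_y},\qquad \sum_xp_x\bu_x\bu_x^\top=\bK\preceq\bI .
\end{equation}
Throughout, $\rho>0$ is any upper bound on the coherence $\max_{x\neq y}|\ip{\bu_x}{\bu_y}|$. The fourth moment in Eq.~\eqref{eq:iff} includes the terms $x=y$, and equals
\[\kappa=\frac1m\sum_{x,y}p_xp_y\ip{\bu_x}{\bu_y}^4\leq1 .\]

\subsection{I.i.d.\ samples}

Samples are multisets, that is, functions $\Omega\to\mathbb N$. We write $A\subseteq B$ for $A\leq B$, $A\setminus B$ for $(A-B)_+$, and $A\triangle B$ for $(A\setminus B)+(B\setminus A)$. The size $|A|$ counts multiplicities.

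\begin{definition}[Leverage score sample]
Let $(N_x)_{x\in\Omega}$ be independent Poisson processes of rate one. For $\lambda\geq0$, set $\Y_\lambda(x)=N_x(\lambda p_x)$.
\end{definition}

Equivalently, i.i.d.\ points with law $p_x/m$ arrive at rate $m$, and $\Y_\lambda$ collects those that have arrived by time $\lambda$. Its size is $\lambda m+\O(\sqrt{\lambda m})$ in probability, so our asymptotic statements also hold for i.i.d.\ samples of fixed size. We denote by $\Gamma_R$ a sum of $R$ independent exponential variables of mean one.

\subsection{State-of-the-art}

Thinning a projection DPP from $\O(m\log m)$ proposals is due to \cite{DCMW,BTA}. Repeating it gives $\U_R\subseteq\Y_{\O(R\log m)}$. Domain sparsification~\cite{ALV} also uses pools of nearly linear size, within a Markov chain. Stochastic domination by independent processes was studied in~\cite{GY} for kernels of norm less than one, in~\cite{LS} for stationary kernels, and in~\cite{LGD} as a sampling tool. These results do not give factors $1\pm o(1)$ for projection kernels. Poisson approximation for superpositions of sparse processes is classical (see~\cite{DV} for DPPs), but the superposed processes here are not sparse.

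For random spanning trees, \cite{KS,KKS} show that unions of trees share one property of independent edge samples, namely spectral sparsification. M\'esz\'aros and Peled~\cite{MP} recently coupled spanning trees of high-degree graphs, and a related class of DPPs, with ``1-out'' processes up to $o(m)$ points. Their reference process makes one choice per vertex and is not an i.i.d.\ sample. The form of Eq.~\eqref{eq:sandwich} is modelled on the Kim--Vu sandwich for random regular graphs~\cite{KV}. We know of no earlier result of this form for general DPPs.

Our construction combines known tools. Revealing a random set at exponential times is a standard localisation scheme~\cite{CE}. Driving a jump process by one Poisson clock per item is the random time change of \cite[Chapter~6]{EK}. Sandwiching a sum of independent pieces between Poisson samples, by showing that the accumulated clocks concentrate, is the soft local time method of Popov and Teixeira~\cite{PT}. Our contribution is the control of these clocks for an arbitrary DPP (Lemma~\ref{lem:heights}), its consequences, and the lower bounds.

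\section{Sampling by recycling proposals}\label{sec:sampling}

\subsection{The sequential sampler in continuous time}\label{sec:reveal}

Give each point of $\X$ an independent exponential reveal time of mean one. Let $S_t$ be the set revealed by time $t$, and $\mathcal F_t$ its history. By Bayes' rule,
\[\Prob(\X=A\mid\mathcal F_t)\ \propto\ \Prob(\X=A)\,e^{-t|A|}\,\mathbf 1\{S_t\subseteq A\}.\]
So $S_t$ is a Markov process that increases to $\X$. It adds item $x$ at rate
\[\pi_t(x)=\Prob(x\in\X\setminus S_t\mid\mathcal F_t),\]
which is a function of $t$ and $S_t$.

Two standard operations preserve DPPs. Weighting the law by $a^{|\X|}$, with $0<a\leq1$, changes the kernel to $a\bK(\bI-(1-a)\bK)^{-1}$. Conditioning on $z\in\X$ and deleting $z$ changes it to $\bK-\bK_{:,z}\bK_{z,:}/K_{zz}$. Hence, given $\mathcal F_t$, the set $\X\setminus S_t$ is a DPP. Its kernel $\bK_t$ undergoes the second operation at each reveal, and between reveals
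\begin{equation}\label{eq:ode}
\frac{d\bK_t}{dt}=-\bK_t+\bK_t^2 .
\end{equation}
Both operations decrease the kernel in the order $\preceq$. We can therefore write $\bK_t=\bK^{1/2}\bP_t\bK^{1/2}$, where $\bP_t$ is a non-increasing positive semidefinite operator on the range of $\bK$, with $\bP_0$ the identity there. The ratio
\[r_t(x)=\pi_t(x)/p_x=\bu_x^\top\bP_t\bu_x\]
starts at $1$ and never increases.

If the $k$-th revealed item is $z$, then $\bP$ drops by $\bs_k\bs_k^\top$, where $\bs_k=\bP\bu_z/(\bu_z^\top\bP\bu_z)^{1/2}$. At that moment $r(x)$ drops by $w_k(x)=\ip{\bu_x}{\bs_k}^2$. By monotonicity,
\begin{equation}\label{eq:bessel}
\sum_{k=1}^{|\X|}\bs_k\bs_k^\top\preceq\bI,\qquad \sum_k w_k(x)\leq1 .
\end{equation}
For a projection DPP, $\bP_t$ is a projection, the $\bs_k$ are the Gram--Schmidt vectors, and $r_t(x)$ is the acceptance ratio used in~\cite{BTA}.

The quantity that governs our coupling is the \emph{height}
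\[G_x=\int_0^\infty r_t(x)\,dt .\]
Both $\mathbf 1\{x\in S_t\}+\pi_t(x)$ and $\mathbf 1\{x\in S_t\}-\int_0^t\pi_s(x)\,ds$ are martingales, and $\E r_t(x)=e^{-t}$. Taking their difference gives
\begin{equation}\label{eq:mart}
M_t(x):=\int_0^tr_s(x)\,ds+r_t(x)=\E(G_x\mid\mathcal F_t),\qquad \E G_x=1 .
\end{equation}
This martingale has finite variation. Hence $M_t(x)-1$ is the compensated sum of its jumps, which are the $-w_k(x)$.

\subsection{Recycling the proposals}\label{sec:coupling}

We now read independent realisations off the processes $N_x$. Keep a counter $H_x$ for each item, initially zero. To produce one realisation, start from $S_0=\emptyset$ and raise each $H_x$ at speed $\pi_t(x)$. Whenever $H_x$ reaches a new jump of $N_x$, add $x$ to $S_t$. Output $S_\infty$. Then start the next realisation \emph{without resetting the counters}.

By memorylessness, the distances from the counters to the next jumps are at all times independent exponential variables, independent of the past. So $x$ is added at rate $\pi_t(x)$, and successive runs are independent copies of the process of Section~\ref{sec:reveal}. Let $\X_j$ and $G_x^{(j)}$ be the output and heights of run $j$. Then
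\[\U_R(x):=\sum_{j=1}^R\mathbf 1\{x\in\X_j\}=N_x(p_x\Sigma_x),\qquad \Sigma_x:=\sum_{j=1}^RG_x^{(j)} .\]

Fix $x$ and condition on all the other processes $N_y$. Then $H=p_x\Sigma_x$ is an integrable stopping time for $N_x$, because the construction does not use $N_x$ beyond level $h$ until $H_x$ exceeds $h$. Optional stopping gives
\[\E(N_x(H)-N_x(h))_+=\E\big[N_x(H\vee h)-N_x(h)\big]=\E(H-h)_+,\]
and the same holds with $H$ and $h$ exchanged. Summing over $x$, we obtain
\begin{equation}\label{eq:identity}
\E|\U_R\setminus\Y_\lambda|=\sum_xp_x\E(\Sigma_x-\lambda)_+,\qquad
\E|\Y_\lambda\setminus\U_R|=\sum_xp_x\E(\lambda-\Sigma_x)_+ .
\end{equation}

For a projection kernel $\bK=\bQ\bQ^\top$, the speeds are constant between reveals, and $\bu_x$ may be taken to be the normalised $x$-th row of $\bQ$. The construction then becomes Alg.~\ref{alg:sort}. Whenever $\U_R\subseteq\Y_\lambda$, it suffices to run it on the finite pool $\Y_\lambda$, at cost $\O(|\Y_\lambda|m^2)$ per realisation. It saves proposals, and we claim no saving in arithmetic over~\cite{BTA}.

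\begin{algorithm}[t]
\caption{Sorting i.i.d.\ points into realisations of a projection DPP}\label{alg:sort}
Give each point $x_i$ of the pool a credit $c_i$ equal to its arrival time\;
\ForEach{$j\in1\ldots R$}{
 $\bP\gets\bI_m$, $\X_j\gets\emptyset$\;
 \ForEach{$k\in1\ldots m$}{
  Set $r_i\gets\bu_{x_i}^\top\bP\bu_{x_i}$ for all $i$ in the pool\;
  Let $i^*$ minimise $c_i/r_i$, and let $\xi$ be the minimum\;
  Set $c_i\gets c_i-\xi r_i$ for all $i$, and move $x_{i^*}$ from the pool to $\X_j$\;
  Set $\bs\gets\bP\bu_{x_{i^*}}/\sqrt{r_{i^*}}$ and $\bP\gets\bP-\bs\bs^\top$\;
 }
}
\end{algorithm}

\subsection{Controlling the heights}

By Eq.~\eqref{eq:identity}, it remains to show that $\Sigma_x$ is close to $R$. The vectors $\bs_k$ depend on the run in a complicated way. The estimates below avoid this difficulty by using only Eq.~\eqref{eq:bessel}.

We first record a consequence of incoherence: for $\|\bs\|\leq1$,
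\begin{equation}\label{eq:packing}
\sum_xp_x\ip{\bu_x}{\bs}^2\,\mathbf 1\{\ip{\bu_x}{\bs}^2>2\rho\}\leq2p_* .
\end{equation}
Indeed, suppose that $d$ items pass the threshold, and let $a$ be the sum of their $\ip{\bu_x}{\bs}^2$. Then $a\geq2\rho d$. Their Gram matrix has norm at most $1+\rho d$, so $a\leq1+\rho d\leq1+a/2$. Hence $a\leq2$.

\begin{lemma}\label{lem:heights}
The heights have the following properties.
\begin{enumerate}[(a)]
\item For all $x$ and all real $a$, $\E(G_x-a)_+\leq\E(\Gamma_1-a)_+$.
\item Let $(w,\beta)$ be either $(1,0)$ or $(2\rho,2p_*)$. Then $G_x=G_x'+D_x$, where
\[\E e^{\theta G'_x}\leq(1-\theta w)^{-1/w}\quad\text{for all }\theta<1/w,\qquad \sum_xp_x\E(\pm D_x)_+\leq m\beta .\]
\item $\sum_xp_x\Var(G_x)\leq m\sqrt\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $a\leq0$ both sides equal $1-a$. For $a\geq0$, let $T=\inf\{t:\int_0^tr_s(x)\,ds>a\}$, so that $\{T<\infty\}=\{G_x>a\}$. Eq.~\eqref{eq:mart} at time $T$ gives
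\[f(a):=\E(G_x-a)_+=\E\big[r_T(x)\mathbf 1\{T<\infty\}\big]\leq\Prob(G_x>a).\]
The right-hand side is $-f'(a)$ for almost every $a$, and $f(0)=1$. Hence $f(a)\leq e^{-a}=\E(\Gamma_1-a)_+$. This last step is the classical argument for lifetimes that are ``new better than used in expectation''~\cite{BP}.

(b) Fix $x$. Let $J_t$ be the sum of the drops $w_k(x)\leq w$ that have occurred by time $t$, and $\tilde J_t$ the sum of the others. Let $B_t$ and $\tilde B_t$ be their compensators, which are continuous. Since $M_t(x)-1$ is the compensated sum of its jumps, $G_x=G'_x+D_x$ with
\[G'_x=1+B_\infty-J_\infty,\qquad D_x=\tilde B_\infty-\tilde J_\infty .\]
We have $\E(\pm D_x)_+\leq\E\tilde B_\infty=\E\tilde J_\infty$. For $w=1$ this is zero. For $w=2\rho$, apply Eq.~\eqref{eq:packing} to each $\bs_k$: the sum over $x$, weighted by $p_x$, is at most $2p_*\E|\X|=m\beta$.

Now let $\psi=-\log(1-\theta w)/w$, and note that $\psi\geq\theta$. By convexity, $e^{-\psi y}-1\leq-\theta y$ for $0\leq y\leq w$. Hence $\exp(\theta B_t-\psi J_t)$ has non-positive drift, and is a supermartingale. As $J_\infty\leq1$ by Eq.~\eqref{eq:bessel},
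\[\E e^{\theta G'_x}=e^\theta\,\E\big[e^{\theta B_\infty-\psi J_\infty}e^{(\psi-\theta)J_\infty}\big]\leq e^{\psi}=(1-\theta w)^{-1/w}.\]

(c) The variance of $G_x$ is the expected quadratic variation of $M_t(x)$, that is, $\E\sum_kw_k(x)^2$. Therefore
\[\sum_xp_x\Var(G_x)=\E\sum_{x,k}p_x\ip{\bu_x}{\bs_k}^4=\E\Big\langle\sum_xp_x\bu_x^{\otimes4},\ \sum_k\bs_k^{\otimes4}\Big\rangle .\]
The first tensor has squared norm $m\kappa$. By Eq.~\eqref{eq:bessel}, the second has squared norm
\[\sum_{k,l}\ip{\bs_k}{\bs_l}^4\leq\sum_{k,l}\ip{\bs_k}{\bs_l}^2\leq\sum_k\|\bs_k\|^2\leq|\X| .\]
Cauchy--Schwarz and $\E\sqrt{|\X|}\leq\sqrt m$ conclude.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every kernel $\bK$, the construction of Section~\ref{sec:coupling} produces independent realisations $\X_1,\X_2,\ldots$ of $DPP(\bK)$. The following hold for all integers $R\geq1$, all $\lambda\geq0$ and all $\varepsilon\in(0,1)$.
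\begin{enumerate}[(a)]
\item $\E|\U_R\setminus\Y_\lambda|\leq m\,\E(\Gamma_R-\lambda)_+$ and $\E|\Y_\lambda\setminus\U_R|\leq m\,\E(\lambda-\Gamma_R)_+$.
\item The sandwich $\Y_{(1-\varepsilon)R}\subseteq\U_R\subseteq\Y_{(1+\varepsilon)R}$ fails with probability at most
\[\min\left\{\frac{2m}{\varepsilon}\,e^{-\varepsilon^2R/4},\quad \frac{4m\rho}{\varepsilon}\,e^{-\varepsilon^2R/(8\rho)}+4Rmp_*\right\}.\]
\item $\E|\U_R\triangle\Y_R|\leq m\sqrt R\,\kappa^{1/4}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Exactness and independence were shown in Section~\ref{sec:coupling}.

(a) Replace the independent summands of $\Sigma_x$ by exponential variables, one at a time. Lemma~\ref{lem:heights}(a) gives $\E(\Sigma_x-\lambda)_+\leq\E(\Gamma_R-\lambda)_+$. Since $\E\Sigma_x=\E\Gamma_R$, we also get $\E(\lambda-\Sigma_x)_+\leq\E(\lambda-\Gamma_R)_+$. Now apply Eq.~\eqref{eq:identity}.

(b) Take $(w,\beta)$ as in Lemma~\ref{lem:heights}(b), and let $\Sigma'_x$ be the sum of the $R$ independent copies of $G'_x$. We use $z_+\leq e^{\theta z}/(e\theta)$ with $\theta=\varepsilon/((1+\varepsilon)w)$. This gives
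\[\E\big(\Sigma'_x-(1+\varepsilon)R\big)_+\leq\frac w\varepsilon\,e^{-\frac Rw(\varepsilon-\log(1+\varepsilon))}\leq\frac w\varepsilon\,e^{-\varepsilon^2R/(4w)} .\]
In the same way, the Laplace bound at $\theta=-\varepsilon/((1-\varepsilon)w)$ gives
\[\E\big((1-\varepsilon)R-\Sigma'_x\big)_+\leq\frac w\varepsilon\,e^{-\frac Rw(-\varepsilon-\log(1-\varepsilon))}\leq\frac w\varepsilon\,e^{-\varepsilon^2R/(4w)} .\]
By Eq.~\eqref{eq:identity}, the expected number of points violating one of the two inclusions is at most
\[\frac{2mw}{\varepsilon}\,e^{-\varepsilon^2R/(4w)}+2Rm\beta .\]
Markov's inequality and the two choices of $(w,\beta)$ give the claim.

(c) By Eq.~\eqref{eq:identity}, Cauchy--Schwarz and Lemma~\ref{lem:heights}(c),
\[\E|\U_R\triangle\Y_R|=\sum_xp_x\E|\Sigma_x-R|\leq\Big(mR\sum_xp_x\Var(G_x)\Big)^{1/2}\leq m\sqrt R\,\kappa^{1/4}.\qedhere\]
\end{proof}

Let $m\to\infty$. By (b), the sandwich holds with probability tending to one, for some $\varepsilon\to0$, in two situations. The first is $R/\log m\to\infty$, for any kernel. The second is $R=1$, with $\rho\log m\to0$ and $mp_*\to0$.

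The random projection kernels used in the benchmarks of~\cite{BTA} are an example of the second situation. When $m^2\ll n\leq m^{\O(1)}$, Gaussian concentration gives $\rho=\O(\sqrt{\log m/m})$ and $p_*=\O(m/n)$ with high probability. So $(1+o(1))m$ proposals suffice for these kernels, where accept-reject uses about $m\log m$.

\subsection{Some refinements}

\subsubsection{Fixed-size DPPs}

Part (a) of Theorem~\ref{thm:main} uses the determinantal structure only through the inequality $\pi_t(x)\leq p_x$, where $p_x=\Prob(x\in\X)$. The first bound in (b) follows from (a), since $\E e^{\theta\Gamma_R}=(1-\theta)^{-R}$. For a process of fixed size, $\pi_t(x)=\Prob(x\in\X\mid S\subseteq\X)$ when $S_t=S\not\ni x$. Both results therefore hold for every negatively associated process of fixed size. This includes fixed-size L-ensembles and all homogeneous strongly Rayleigh measures~\cite{BBL}.

\subsubsection{Smaller ground sets}

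With uniform leverage scores, $mp_*\to0$ means $n\gg m^2$. This is needed for the lower inclusion with $R=1$, because otherwise the i.i.d.\ sample may contain repeated items. If repetitions are ignored, much smaller ground sets can be handled. Let $\bar\Y_\lambda$ be the set of distinct items of $\Y_\lambda$.

\begin{theorem}\label{thm:sets}
There is an absolute constant $c>0$ with the following property. Let $n\geq2$, $\varepsilon\in(0,1)$, $\delta\in(0,1/2)$ and $L=\log(n/\delta)$. If $\rho+p_*\leq c\,\varepsilon^3/L^4$, then $\bar\Y_{1-\varepsilon}\subseteq\X_1\subseteq\bar\Y_{1+\varepsilon}$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $\sigma=2\rho+2p_*$. Eqs.~\eqref{eq:frame} and~\eqref{eq:packing} give, for every vector $\bv$,
\begin{equation}\label{eq:L4}
\sum_zp_z\ip{\bu_z}{\bv}^4\leq\sigma\|\bv\|^4 .
\end{equation}
Put $g_t(x,y)=\bu_x^\top\bP_t\bu_y$ and $C_t=e^tg_t$. Item $z$ is revealed at rate $p_zg_t(z,z)$, and this lowers $C_t(x,y)$ by $C_t(x,z)C_t(z,y)/C_t(z,z)$. By Eq.~\eqref{eq:ode}, the derivative of $C_t(x,y)$ between reveals is $e^t\sum_zp_zg_t(x,z)g_t(z,y)$. This exactly compensates the jumps, so $C_t(x,y)$ is a martingale.

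Let $b=c_1\varepsilon/L$ for a small constant $c_1$, and let $t_0=\log(1/b)$. Let $T$ be the infimum of the times at which $|C_t(x,y)-\mathbf 1\{x=y\}|>b$ for some $x,y\notin S_t$. We show that $T>t_0$ with probability at least $1-\delta/2$.

Fix $x$ and $y$, possibly equal. Let $Z_t$ be the compensated sum of the jumps of $C_t(x,y)$ caused by items $z\notin\{x,y\}$. Stop it at $T\wedge t_0$, or earlier if $x$ or $y$ is revealed. Its jumps are at most $2b^2$ in absolute value. By Cauchy--Schwarz, Eq.~\eqref{eq:L4} and $\|\bP_t\bu_x\|^2\leq g_t(x,x)$, its predictable variation grows at rate at most
\[e^{2t}\sum_{z\notin S_t}p_z\frac{g_t(x,z)^2g_t(z,y)^2}{g_t(z,z)}\leq2e^{3t}\sigma\,g_t(x,x)g_t(y,y)\leq5\sigma e^t .\]
The total predictable variation is thus at most $5\sigma/b$.

We use Freedman's inequality in continuous time~\cite{DZ}. A martingale started at zero, with jumps bounded by $A$ and predictable variation bounded by $V$, reaches $\pm a$ with probability at most $2\exp(-a^2/(2V+2Aa/3))$. Hence
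\[\Prob\big(\sup_t|Z_t|\geq b/2\big)\leq2\exp\Big(-\frac{1}{40\sigma/b^3+3b}\Big)\leq2e^{-5L},\]
provided that $c_1$, and then $c$, are small enough. By a union bound, $\sup_t|Z_t|<b/2$ for all pairs with probability at least $1-\delta/2$.

The compensators of the omitted jumps, $z\in\{x,y\}$, contribute at most $2p_*(1+b)^2\int_0^\infty e^{-t}dt\leq5p_*$. So, for $t\leq T\wedge t_0$ and $x,y\notin S_t$,
\[|C_t(x,y)-\mathbf 1\{x=y\}|\leq\rho+5p_*+b/2<b .\]
By right-continuity, this forces $T>t_0$.

In addition, all reveals occur before time $2L$, except with probability $me^{-2L}\leq\delta/2$. Suppose both events hold, and let $\lambda_x$ be the time at which $x$ first enters $\Y_\lambda$. If $x\notin\X_1$, then
\[\lambda_x>G_x\geq(1-b)(1-e^{-t_0})=(1-b)^2\geq1-\varepsilon .\]
If $x\in\X_1$, then $\lambda_x$ is the integral of $r_t(x)$ up to the reveal time of $x$. Since $r_t(x)$ is non-increasing and $r_{t_0}(x)\leq(1+b)b$, we get $\lambda_x\leq(1+b)(1+2Lb)\leq1+\varepsilon$.
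\end{proof}

\subsubsection{An online version}

Alg.~\ref{alg:sort} keeps a pool of points. For projection DPPs, the waste can also be made negligible when each proposal must be accepted or rejected on arrival, as in~\cite{BTA}. Run $R$ samplers side by side, with current projections $\bP^{(1)},\dots,\bP^{(R)}$, and let $\Lambda=\|\sum_j\bP^{(j)}\|$. Hand a proposal $x$ to sampler $j$ with probability $\bu_x^\top\bP^{(j)}\bu_x/\Lambda$, and reject it with the remaining probability.

\begin{proposition}
This procedure returns $R$ independent exact realisations. For $m\geq3$, the expected number of proposals is at most
\[m\big(R+4\sqrt{R\log m}+\O(\log m\log\log m)\big).\]
\end{proposition}

\begin{proof}
The accepted proposals follow the jump chain of $R$ independent copies of $S_t$ run simultaneously, which proves exactness. In a state with total jump rate $v$, the mean holding time is $1/v$ and the mean number of proposals is $m\Lambda/v$. The expected total is therefore $m\int_0^\infty\E\Lambda_t\,dt$.

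Each $\bP_t^{(j)}$ is a projection of mean $e^{-t}\bI_m$, because $C_t$ above is a martingale. So $\E\exp(\theta\bP_t^{(j)})=(1+e^{-t}(e^\theta-1))\bI_m$. Put $a=Re^{-t}$ and $\ell=\log m$. The Golden--Thompson inequality, used as in~\cite{AW}, gives $\E e^{\theta\Lambda_t}\leq m\exp(a(e^\theta-1))$. Hence
\[\E\Lambda_t\leq\frac{\ell+a(e^\theta-1)}{\theta}\qquad(\theta>0).\]
We integrate against $|dt|=da/a$ over three ranges.
\begin{itemize}
\item For $a\geq\ell$, take $\theta=\sqrt{\ell/a}$. Then $\E\Lambda_t\leq a+2\sqrt{a\ell}$, which contributes at most $R+4\sqrt{R\ell}$.
\item For $1/m\leq a<\ell$, take $\theta=\log(1+\ell/a)$. Then $\E\Lambda_t\leq2\ell/\log(1+\ell/a)$, which contributes $\O(\ell\log\ell)$.
\item For $a<1/m$, bounding the norm by the trace gives $\E\Lambda_t\leq ma$, which contributes at most $1$.\qedhere
\end{itemize}
\end{proof}

\section{Optimality}\label{sec:optimality}

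We take the three parts of Theorem~\ref{thm:main} in turn. Stratified sampling splits $\Omega$ into $m$ classes and draws one uniform item from each. It is a projection DPP, and is the example used in~\cite{BTA} for $R=1$.

\begin{proposition}\label{prop:strat}
For stratified sampling, no coupling improves either bound of Theorem~\ref{thm:main}(a), for any $m$, $R$ or $\lambda$.
\end{proposition}

\begin{proof}
Each class holds $R$ points of $\U_R$. The number of points of $\Y_\lambda$ in the class is distributed as $N(\lambda)$, for a Poisson process $N$ of rate one. So any coupling has $\E|\U_R\setminus\Y_\lambda|\geq m\E(R-N(\lambda))_+$. Optional stopping at the $R$-th jump of $N$ shows that this equals $m\E(\Gamma_R-\lambda)_+$. The other bound is treated in the same way.
\end{proof}

The coupon collector problem of~\cite{BTA} is thus replaced by the problem of collecting $R$ complete sets~\cite{NS}. This also locates the worst-case thresholds for the inclusions. Let $m\to\infty$ with $R/\log m\to\alpha\in(0,\infty)$, and let $\gamma_-<1<\gamma_+$ be the solutions of
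\begin{equation}\label{eq:rate}
\gamma-1-\log\gamma=1/\alpha .
\end{equation}
By Theorem~\ref{thm:main}(a) and the Chernoff bound for $\Gamma_R$, every DPP satisfies $\Y_{\gamma R}\subseteq\U_R\subseteq\Y_{\gamma'R}$ with probability tending to one, for fixed $\gamma<\gamma_-$ and $\gamma'>\gamma_+$. For stratified sampling, under any coupling, the two inclusions have probability at most $\Prob(\Gamma_{R+1}>\gamma R)^m$ and $\Prob(\Gamma_R\leq\gamma'R)^m$. By Cram\'er's theorem these tend to zero for $\gamma>\gamma_-$ and $\gamma'<\gamma_+$ respectively. In particular, the condition $R/\log m\to\infty$ cannot be weakened for general kernels.

Next, the coherence scale $1/\log m$ is the right one.

\begin{proposition}
For every fixed $\lambda\geq1$ there are projection DPPs with $m\to\infty$, $\rho=\O(1/\log m)$ and $mp_*\to0$, such that $\Prob(\X\subseteq\Y_\lambda)\to0$ under any coupling.
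\end{proposition}

\begin{proof}
Let $q$ be a large power of $2$, and let $A\subseteq\mathbb F_q$ have size $d=\lfloor\log q/(2\lambda)\rfloor$. The items are the $q^3$ polynomials $f(z)=f_0+f_1z+f_2z^2$ over $\mathbb F_q$. In $\mathbb R^{A\times\mathbb F_q}$, define
\[\bu_f=\frac1{\sqrt d}\sum_{a\in A}(-1)^{\mathrm{Tr}(f_2a)}\,\be_{(a,f(a))},\qquad p_f=\frac d{q^2},\]
where $\mathrm{Tr}$ is the trace from $\mathbb F_q$ to $\mathbb F_2$.

We check that $\sum_fp_f\bu_f\bu_f^\top=\bI$. Each coordinate is used by $q^2$ polynomials, so the diagonal entries equal $1$. No polynomial uses two coordinates with the same $a$. If $a\neq a'$ and $f(a),f(a')$ are prescribed, then $f_2$ runs once over $\mathbb F_q$, and the signs $(-1)^{\mathrm{Tr}(f_2(a+a'))}$ cancel. Thus $K_{fg}=\sqrt{p_fp_g}\ip{\bu_f}{\bu_g}$ is a projection kernel of rank $m=dq$. Two distinct polynomials agree in at most two points, so we can take $\rho=2/d$. Also $mp_*=d^2/q\to0$.

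Fix $a\in A$, and split the items into $q$ classes according to $f(a)$. Each class has total leverage $d$. A realisation of the DPP indexes a basis, so it meets every class. The probability that $\Y_\lambda$ does so is $(1-e^{-\lambda d})^q\leq e^{-\sqrt q}$.
\end{proof}

The last lower bound holds for every kernel. With Theorem~\ref{thm:main}(c), it proves Eq.~\eqref{eq:iff}.

\begin{proposition}
For every DPP $\X$ and every coupling with $\Y=\Y_1$, we have $\E|\X\triangle\Y|\geq m\kappa/4$.
\end{proposition}

\begin{proof}
Let $c_{xy}=\ip{\bu_x}{\bu_y}^2$. For a multiset $Z$, sum $c$ over the ordered pairs of distinct points:
\[F(Z)=\sum_{x,y}c_{xy}\,Z(x)\big(Z(y)-\mathbf 1\{x=y\}\big).\]
Then $\E F(\Y)=\sum_{x,y} p_xp_yc_{xy}$ and $\E F(\X)=\sum_{x,y} p_xp_yc_{xy}(1-c_{xy})$. The difference is $m\kappa$.

Put $d_x=\sum_yc_{xy}(\Y(y)-\mathbf 1\{x=y\})$. Since $F$ is increasing,
\[F(\Y)-F(\X)\leq F(\Y)-F(\X\cap\Y)\leq2\sum_x(\Y\setminus\X)(x)\,d_x .\]
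Let $a_x=\sum_yp_yc_{xy}$, which is at most $1$ by Eq.~\eqref{eq:frame}. The Poisson identity $\E[\Y(x)\phi(\Y-\be_x)]=p_x\E\phi(\Y)$ gives
\[\E\sum_x\Y(x)(d_x-a_x)^2=\sum_{x,y}p_xp_yc_{xy}^2=m\kappa .\]
Write $\eta=\E|\Y\setminus\X|$. Using $d_x\leq1+|d_x-a_x|$ and Cauchy--Schwarz, we obtain
\[m\kappa\leq2\eta+2\sqrt{\eta\,m\kappa}.\]
This forces $\eta\geq m\kappa/8$. Finally $\E|\X|=\E|\Y|$, so $\E|\X\triangle\Y|=2\eta$.
\end{proof}

\section{Discussion and perspectives}\label{sec:discussion}

We return to the choice between DPP and i.i.d.\ sampling. Call a \emph{procedure} any randomised method that knows $\bK$, receives a sample, observes data at the sampled items and returns an output. Quadrature rules, regression estimators and weighted coreset constructions are examples.

\begin{corollary}\label{cor:transfer}
Let $\delta$ be the bound of Theorem~\ref{thm:main}(b). Any procedure based on $\X_1,\dots,\X_R$ can be simulated, within total variation distance $\delta$, by a procedure based on $\Y_{(1+\varepsilon)R}$. Conversely, any procedure based on $\Y_{(1-\varepsilon)R}$ can be simulated within $\delta$ by a procedure based on $\X_1,\dots,\X_R$.
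\end{corollary}

\begin{proof}
Given the sample at hand, draw the other sample from its conditional law under the coupling, which depends only on $\bK$. With probability at least $1-\delta$, the new sample is contained in the one at hand. In that case, run the original procedure on it.
\end{proof}

In terms of the number of observations, this gives the following answer to the question of~\cite{BTA}. With $R\sim\alpha\log m$ realisations, a DPP saves asymptotically at most the factor $\gamma_+$ of Eq.~\eqref{eq:rate}, on any task. Stratified sampling attains this factor, for the task of observing every class $R$ times. The saving is $1+o(1)$ when $R\gg\log m$. It is also $1+o(1)$ for a single realisation when the kernel is incoherent and the leverage scores are small.

This does not contradict the variance reductions known for DPP quadrature and coresets~\cite{BH,BGST}, which compare the \emph{same} weighted average under both schemes. Corollary~\ref{cor:transfer} shows that, in these regimes, any high-probability guarantee for the DPP average is also available from an i.i.d.\ sample, after deleting a well-chosen fraction $o(1)$ of its points. An effect of this kind was found for discrepancy in~\cite{DFGR}.

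The sandwich also transfers monotone properties. The uniform spanning tree of a connected graph with vertex set $V$ is a projection DPP whose leverage scores are the effective resistances~\cite{BuP}. So, on any such graph, a union of $\Theta(\varepsilon^{-2}\log(|V|/\varepsilon))$ independent trees lies with high probability between two effective resistance samples whose intensities differ by a factor $1+\O(\varepsilon)$. Spectral sparsification by trees~\cite{KS,KKS}, for instance, then follows from the independent case~\cite{SS}.

Two questions remain. The exponents in Eq.~\eqref{eq:iff} do not match, and we do not know whether $\kappa^{1/4}$ can be improved to $\O(\sqrt\kappa)$. Also, Theorem~\ref{thm:main}(a) shows that stratified sampling is extremal for the expected number of unmatched points. It would be interesting to know whether it is also exactly extremal for the probability of each inclusion.

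\begin{thebibliography}{99}
\bibitem{AW} R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory}, 2002.
\bibitem{ALV} N.~Anari, Y.~P.~Liu and T.-D.~Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. \emph{FOCS}, 2022.
\bibitem{BGST} R.~Bardenet, S.~Ghosh, H.~Simon-Onfroy and H.-S.~Tran. Small coresets via negative dependence: DPPs, linear statistics, and concentration. \emph{NeurIPS}, 2024.
\bibitem{BH} R.~Bardenet and A.~Hardy. Monte Carlo with determinantal point processes. \emph{Ann. Appl. Probab.}, 2020.
\bibitem{BP} R.~Barlow and F.~Proschan. \emph{Statistical Theory of Reliability and Life Testing}. 1975.
\bibitem{BTA} S.~Barthelm\'e, N.~Tremblay and P.-O.~Amblard. A faster sampler for discrete determinantal point processes. arXiv:2210.17358, 2022.
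\bibitem{BBL} J.~Borcea, P.~Br\"and\'en and T.~Liggett. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.}, 2009.
\bibitem{BuP} R.~Burton and R.~Pemantle. Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances. \emph{Ann. Probab.}, 1993.
\bibitem{CE} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS}, 2022.
\bibitem{DV} L.~Decreusefond and A.~Vasseur. Stein's method and Papangelou intensity for Poisson or Cox process approximation. Preprint, 2018.
\bibitem{DCMW} M.~Derezi\'nski, K.~Clarkson, M.~Mahoney and M.~Warmuth. Minimax experimental design: bridging the gap between statistical and worst-case approaches to least squares regression. \emph{COLT}, 2019.
\bibitem{DFGR} R.~Dwivedi, O.~Feldheim, O.~Gurel-Gurevich and A.~Ramdas. The power of online thinning in reducing discrepancy. \emph{Probab. Theory Related Fields}, 2019.
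\bibitem{DZ} K.~Dzhaparidze and J.~H.~van Zanten. On Bernstein-type inequalities for martingales. \emph{Stochastic Process. Appl.}, 2001.
\bibitem{EK} S.~Ethier and T.~Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{GY} H.-O.~Georgii and H.~J.~Yoo. Conditional intensity and Gibbsianness of determinantal point processes. \emph{J. Stat. Phys.}, 2005.
\bibitem{KKS} T.~Kaufman, R.~Kyng and F.~Sold\`a. Scalar and matrix Chernoff bounds from $\ell_\infty$-independence. \emph{SODA}, 2022.
\bibitem{KV} J.~H.~Kim and V.~Vu. Sandwiching random graphs: universality between random graph models. \emph{Adv. Math.}, 2004.
\bibitem{KT} A.~Kulesza and B.~Taskar. Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.}, 2012.
\bibitem{KS} R.~Kyng and Z.~Song. A matrix Chernoff bound for strongly Rayleigh distributions and spectral sparsifiers from a few random spanning trees. \emph{FOCS}, 2018.
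\bibitem{LGD} C.~Launay, B.~Galerne and A.~Desolneux. Exact sampling of determinantal point processes without eigendecomposition. \emph{J. Appl. Probab.}, 2020.
\bibitem{LS} R.~Lyons and J.~Steif. Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination. \emph{Duke Math. J.}, 2003.
\bibitem{MP} A.~M\'esz\'aros and Y.~Peled. Product approximations for uniform spanning trees and determinantal processes. arXiv:2610.11554, 2026.
\bibitem{NS} D.~Newman and L.~Shepp. The double Dixie cup problem. \emph{Amer. Math. Monthly}, 1960.
\bibitem{PT} S.~Popov and A.~Teixeira. Soft local times and decoupling of random interlacements. \emph{J. Eur. Math. Soc.}, 2015.
\bibitem{SS} D.~Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 2011.
\end{thebibliography}

\end{document}
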